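\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{frontmatter}

\title{The last iterate of stochastic momentum methods can fail on neural networks for every monotone Robbins--Monro schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorems on the last iterate of stochastic momentum methods usually assume a globally Lipschitz gradient or bounded iterates. A neural network need not provide either. We study what remains true without them, for the unified method that contains stochastic gradient descent, heavy ball momentum and Nesterov momentum. First, last-iterate convergence is lost, whatever the schedule. We give one tanh network with four weights and one separable data distribution with the following property. For every constant momentum, every batch size and every non-increasing Robbins--Monro schedule, there is an open set of initial weights from which, with high probability, the loss tends to zero and the random and minimum outputs converge, while the gradient at the last iterate is unbounded. Second, we find the critical exponent for the two weaker outputs. On smooth cross-entropy networks with at most $L\geq3$ layers and step sizes $\alpha t^{-p}$ with small $\alpha$, it is $p=1-1/(2L-1)$. Above it we prove convergence with the exact rate exponent. Below it the gradient norm can tend to infinity.
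\end{abstract}

\end{frontmatter}

\section{Introduction}

Training a neural network means solving
\begin{equation}
\min_{x\in\R^d}f(x):=\E_\xi[\ell(x,\xi)],
\end{equation}
where $x$ collects the weights and $\ell(x,\xi)$ is the loss on the example $\xi$. Stochastic gradient descent (SGD) \cite{Robbins} takes the steps $x_{t+1}=x_t-\eta_tg_t$, with $g_t$ an unbiased estimate of $\nabla f(x_t)$. In practice one adds heavy ball \cite{Polyak} or Nesterov \cite{Nesterov} momentum. The classical requirement on the step sizes is the Robbins--Monro condition
\begin{equation}\label{eq:RM}
\sum_{t=1}^\infty\eta_t=\infty,\qquad\sum_{t=1}^\infty\eta_t^2<\infty.
\end{equation}
After $T$ steps one may return the iterate with the smallest gradient (the \emph{minimum output}), a randomly drawn iterate (the \emph{random output}), or the \emph{last iterate} $x_T$. An output is said to converge if the gradient at it tends to zero.

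Bertsekas and Tsitsiklis \cite{Bertsekas} proved last-iterate convergence of SGD under \eqref{eq:RM}. Xu, Liu, Lu, Kong and Mandic \cite{Xu} proved $\E\|\nabla f(x_t)\|\to0$ for a unified family of methods with constant momentum. One of their aims was to remove the bounded weight assumption of earlier work on networks \cite{WangJ}. Almost sure results for momentum methods are given in \cite{LiuYuan,Qiu}. These theorems assume that $\nabla f$ is globally Lipschitz, which is false even for very small networks \cite{Patel}. Results that use only local smoothness establish stationarity on the event that the iterates do not escape \cite{Patel,Dereich}. Yet the weights of a network can diverge \cite{Kranz}, and in large experiments the loss often settles while the gradient norm does not become small \cite{ZhangJ}. This leaves two questions about actual networks.
\begin{itemize}
\item[1)] Is there a step size schedule that guarantees last-iterate convergence when the weights are not assumed to be bounded?
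\item[2)] For which schedules do the random and minimum outputs converge, and how fast?
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item[$\bullet$] No non-increasing schedule satisfying \eqref{eq:RM} guarantees last-iterate convergence (Theorem \ref{thm:last}). One network and one data distribution defeat all such schedules, all momentum parameters and all batch sizes. In this example the loss tends to zero and the other two outputs converge, but $\limsup_t\|\nabla f(x_t)\|=\infty$.
\item[$\bullet$] For networks with at most $L\geq3$ layers and $\eta_t=\alpha t^{-p}$, set
\begin{equation}\label{eq:pL}
p_L=1-\frac1{2L-1},\qquad q=1-p,\qquad r=\min\{q,\;1-(2L-1)q\}.
\end{equation}
Let $p_L<p<1$ and let $\alpha$ be small. With high probability the loss converges, and the squared gradient at the random and minimum outputs has order $T^{-r}\log T$ (Theorem \ref{thm:upper}). The last iterate remains stationary in a weaker sense: it lies at a vanishing distance from points with vanishing gradient.
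\item[$\bullet$] Both $p_L$ and $r$ are sharp (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}). For $1/2<p<p_L$ there is a tanh network on which $\|\nabla f(x_t)\|\to\infty$ with high probability, so that all three outputs fail.
\end{itemize}

Section 2 describes the method and the networks and compares our results with the closest work. Section 3 contains the theorems and their proofs. Section 4 lists what is left open.\\

\noindent{\bf Notations.} Norms are Euclidean or operator norms, and $\|h\|_A^2=h^TAh$. For a symmetric matrix $H$, $|H|=(H^2)^{1/2}$. We write $\E_t$ for the expectation given the examples drawn before step $t$. The positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\leq X\leq CY$. The initial point $x_1$ is deterministic.

\section{Stochastic unified momentum methods on neural networks}

We use the stochastic unified momentum (SUM) method in the form of \cite{Xu}:
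\begin{equation}\label{eq:SUM}
{\rm SUM}:\quad
\begin{cases}
m_t=\mu m_{t-1}-\eta_tg_t\\
x_{t+1}=x_t-\lambda\eta_tg_t+(1-\tilde\lambda)m_t
\end{cases}
\end{equation}
with $m_0=0$, $\mu\in[0,1)$ and $\tilde\lambda=(1-\mu)\lambda\in[0,1]$. It is SGD for $\mu=0$, the heavy ball method for $\lambda=0$, and Nesterov's method for $\lambda=1$. The vector $g_t$ is the average of $\nabla\ell(x_t,\xi)$ over a fresh batch of independent examples. The batch size is arbitrary, and we also allow the exact gradient $g_t=\nabla f(x_t)$. Throughout,
\[
a_t=\frac{\eta_t}{1-\mu},\qquad \bar a_t=\sum_{j\leq t}\mu^{t-j}a_j,\qquad \tau_t=\sum_{j<t}a_j.
\]
For $\eta_t=\alpha t^{-p}$ we put $a=\alpha/(1-\mu)$. In that case $\bar a_t\leq Ca_t$, because $a_j/a_t\leq1+t-j$.

\begin{assumption}\label{ass}
The examples $\xi=(u,y)$ have bounded inputs $u$. The network has $n$ layers, $2\leq n\leq L$, of arbitrary widths:
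\[
N_1=W_1u+b_1,\qquad N_{l+1}=W_{l+1}\sigma(N_l)+b_{l+1},\qquad N=N_n.
\]
The biases may be omitted. The activation $\sigma$ is $C^3$, and $\sigma',\sigma'',\sigma'''$ are bounded. The loss is $\ell=\phi(N,y)$, where $\phi$ is the softmax cross-entropy or, for a scalar output and $y=\pm1$, the logistic loss $\log(1+e^{-yN})$.
\end{assumption}

The tanh, sigmoid, softplus, GELU and SiLU activations are covered. Nothing is assumed about the iterates.

\begin{remark}
Wang \cite{WangY} and Mu and Klabjan \cite{Mu} analyse deterministic gradient descent through smoothness bounds that are polynomial in the weights. In \cite{Mu} the rate $O(T^{-1/L})$ is obtained with steps that are small in terms of the current weights and loss. Lemma \ref{lem:net}(i) is a bound of this kind. Wu \cite{Wu} bounds the displacement of SGD by its descent, for globally smooth $f$ with growing noise, and we use the same principle. On a network, however, the errors in the usual descent inequality are not summable when $p$ is close to $p_L$. We replace that inequality by one over windows on which $f$ is nearly quadratic. The idea of such windows is due to Fang, Lin and Zhang \cite{Fang}, who assume a globally Lipschitz Hessian. Here that assumption is replaced by the self-concordance property of the logistic loss found by Bach \cite{Bach}.
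\end{remark}

\begin{remark}
Patel and Berahas \cite{PatelB} construct one-dimensional functions, adapted to the step sizes, on which gradient descent diverges. Kong \cite{Kong} gives a mini-batch example whose iterates do not converge, using steps that are not square summable. The example in Theorem \ref{thm:last} is an ordinary network, it does not depend on the schedule, and its loss converges to the global infimum. It does not contradict \cite{Xu}, whose smoothness and moment hypotheses it violates.
\end{remark}

\section{Main results}

\subsection{Technical lemmas}

We begin with a standard change of variables; compare \cite{Yan}.

\begin{lemma}\label{lem:z}
Let $z_t=x_t+\frac{(1-\tilde\lambda)\mu}{1-\mu}m_{t-1}$. Then $z_1=x_1$ and
\begin{equation}\label{eq:z}
\begin{gathered}
z_{t+1}=z_t-a_tg_t,\qquad x_t-z_t=(1-\tilde\lambda)\sum_{j<t}\mu^{t-j}a_jg_j,\\
x_{t+1}-x_t=-\tilde\lambda a_tg_t-(1-\tilde\lambda)(1-\mu)\sum_{j\leq t}\mu^{t-j}a_jg_j.
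\end{gathered}
\end{equation}
The point $x_t$ is a convex combination of $z_1,\dots,z_t$. Moreover, $\|x_t-z_t\|\leq\bar a_t\max_{j<t}\|g_j\|$ and $\|x_{t+1}-x_t\|\leq\bar a_t\max_{j\leq t}\|g_j\|$, and the same bounds hold in each coordinate.
\end{lemma}
\begin{proof}
Substituting $m_t=-(1-\mu)\sum_{j\leq t}\mu^{t-j}a_jg_j$ into \eqref{eq:SUM} gives \eqref{eq:z}, and the bounds follow. Also,
\[
x_t=z_1+\sum_{j<t}\bigl(1-(1-\tilde\lambda)\mu^{t-j}\bigr)(z_{j+1}-z_j).
\]
The coefficients lie in $[0,1]$ and are non-increasing in $j$, so summation by parts gives a convex combination.
\end{proof}

The next lemma contains everything that we need to know about a general network.

\begin{lemma}\label{lem:net}
Let Assumption \ref{ass} hold. Let $R\geq1$, $K=R^{L-1}$ and $\mathcal B=\{x:\|x\|\leq2R\}$. With $C$ independent of $R$, the following hold.
\begin{itemize}
\item[(i)] $\|\nabla\ell\|\leq CK$ and $\|\nabla^2\ell\|\leq CK^2$ on $\mathcal B$.
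\item[(ii)] If $x,x'\in\mathcal B$, $K\|x'-x\|\leq1$ and $H=\nabla^2f(x)$, then for every $h$,
\[
|h^T(\nabla^2f(x')-H)h|\leq CK\|x'-x\|\;h^T\bigl(|H|+K^2R^{-1}I\bigr)h.
\]
\item[(iii)] If $x_1,\dots,x_t,z_t,z_{t+1}\in\mathcal B$, then
\begin{equation}\label{eq:descent}
f(z_{t+1})\leq f(z_t)-a_t\nabla f(x_t)^Tg_t+Ca_t\bar a_tK^4.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $D$ denote differentiation in $x$. We claim that $\|\sigma(N_l)\|\leq CR^l$ and $\|D^j\sigma(N_l)\|\leq CR^{j(l-1)}$ on $\mathcal B$ for $j=1,2,3$. This is clear for $l=1$. If it holds for $l$, the product rule gives $\|D^jN_{l+1}\|\leq CR^{j(l-1)+1}\leq CR^{jl}$, and the chain rule gives the claim for $l+1$. Hence
\begin{equation}\label{eq:DN}
\|D^jN\|\leq CR^{j(L-2)+1}=CK^jR^{1-j},\qquad j=1,2,3.
\end{equation}
The first three derivatives of $\phi$ in $N$ are bounded, so (i) follows. For (iii), apply Taylor's formula at $z_t$ and use $\|\nabla f(z_t)-\nabla f(x_t)\|\leq C\bar a_tK^3$.

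For (ii), recall that the second and third derivatives of $\phi$ are centered moments under the softmax distribution. Therefore $|\phi'''[b',b,b]|\leq2\|b'\|\,\phi''[b,b]$. Put $\Gamma(h)=\E\,\phi''[DN\,h,DN\,h]\geq0$. Then
\[
h^T\nabla^2f\,h=\Gamma(h)+\E\,\phi'\bigl[D^2N[h,h]\bigr].
\]
By \eqref{eq:DN}, for a suitable constant $C'$ the matrix $M=\nabla^2f+C'K^2R^{-1}I$ satisfies $h^TMh\geq\Gamma(h)+K^2R^{-1}\|h\|^2$ on $\mathcal B$. In $D^3f[h',h,h]$, the term containing $\phi'''$ is at most $CK\|h'\|\Gamma(h)$ in absolute value. Every other term contains $D^2N$ or $D^3N$ and is at most $CK^3R^{-1}\|h'\|\|h\|^2$. Thus
\[
|D^3f[h',h,h]|\leq CK\|h'\|\,h^TMh.
\]
Gronwall's inequality for $h^TMh$ along the segment from $x$ to $x'$ proves (ii).
\end{proof}

Our examples are \emph{chains}, that is, tanh networks with one unit per layer, no biases and the logistic loss. A chain of depth $n$ has weights $x=(w_1,\dots,w_n,v)$ with $v\in\R^k$. On the input $u=(u_1,u')\in\R\times\R^k$ it computes
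\[
\theta_1=w_1u_1+v^Tu',\qquad\theta_{l+1}=w_{l+1}\tanh\theta_l,\qquad N=\theta_n=:G(\theta_1).
\]
Put $Q=w_2\cdots w_n$, $\Pi=w_1Q$ and $\psi(N)=1/(1+e^N)$.

In both constructions, half of the probability is given to \emph{bulk} examples. These have $y=1$ and $u=(u_1,0)$, where $u_1$ has density $\beta u_1^{\beta-1}$ on $(0,1)$ for some $\beta>0$. They have no margin, and so they make the weights grow. Define
\[
d_l=-w_l\,\partial_{w_l}\ell\cdot\1\{\xi\text{ is a bulk example}\},\qquad F_l(x)=\E\,d_l.
\]

\begin{lemma}\label{lem:chain}
Suppose that $w_1,\dots,w_n\geq1$. With constants depending only on $n$ and $\beta$, the following hold.
\begin{itemize}
\item[(i)] $c\min\{Q|\theta|,w_n\}\leq|G(\theta)|\leq Q|\theta|$. For $l\geq2$, $w_l\partial_{w_l}G$ lies between $0$ and $G$.
\item[(ii)] If $Q|\theta|\leq1$, then $cQ\leq G'(\theta)\leq Q$ and $|G'(\theta)-Q|\leq CQ^2|\theta|$.
\item[(iii)] $0\leq d_l\leq1$ and $c\Pi^{-\beta}\leq F_1\leq\dots\leq F_n\leq C(\Pi^{-\beta}+e^{-cw_n})$. If $n=3$, then also $F_2\leq C(\Pi^{-\beta}+e^{-cw_2})$.
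\end{itemize}
\end{lemma}
\begin{proof}
The bounds on $|G|$ follow by induction from $\frac12\min\{|\theta|,1\}\leq|\tanh\theta|\leq|\theta|$. Let $E(\theta)=\theta\sech^2\theta/\tanh\theta\in(0,1]$, with $E(0)=1$. The chain rule gives
\[
w_l\partial_{w_l}G=G\prod_{j=l}^{n-1}E(\theta_j)\quad(l\geq2),\qquad\theta_1G'(\theta_1)=G\prod_{j=1}^{n-1}E(\theta_j).
\]
This proves (i). Part (ii) follows from $G'=Q\prod_{j<n}\sech^2\theta_j$ and $|\theta_j|\leq Q|\theta_1|$.

On a bulk example $Q\theta_1=\Pi u_1$ and $0\leq d_1\leq\dots\leq d_n=G\psi(G)\leq e^{-G/2}$. By (ii), $d_1\geq c\Pi u_1$ when $u_1\leq1/\Pi$. By (i), $d_n\leq e^{-c\Pi u_1}+e^{-cw_n}$. Integration in $u_1$ gives the bounds on $F_1$ and $F_n$.

Finally let $n=3$, so that $d_2=\psi(w_3\tanh\theta_2)\,w_3\theta_2\sech^2\theta_2$. This is at most $e^{-w_3\theta_2/4}$ if $\theta_2\leq1$, and at most $Ce^{-w_3/4}e^{-\theta_2}$ otherwise. Since $\theta_2\geq\frac12\min\{\Pi u_1/w_3,w_2\}$, integration gives $F_2\leq C\Pi^{-\beta}(1+w_3^\beta e^{-w_3/4})+Ce^{-cw_2}$.
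\end{proof}

The last lemma turns these forces into growth of the weights.

\begin{lemma}\label{lem:growth}
Let $R_1\geq2$, and let $w_t$ and $F_t$ be real sequences with $0\leq a_tF_t\leq1$ for $t<T$. If $|w_t-R_1-\sum_{j<t}a_jF_j/w_j|\leq R_1/2$ for all $t\leq T$, then
\[
\frac14\leq\frac{w_t^2}{R_1^2+\sum_{j<t}a_jF_j}\leq12,\qquad t\leq T.
\]
\end{lemma}
\begin{proof}
Let $\omega_t=R_1+\sum_{j<t}a_jF_j/w_j$. By induction, $\omega_t\geq R_1$, $w_t\geq1$ and $1/2\leq w_t/\omega_t\leq3/2$. Hence $\omega_{t+1}^2-\omega_t^2$ lies between $a_tF_t$ and $5a_tF_t$. Summing over $t$ gives the result.
\end{proof}

\subsection{Failure of the last iterate for every schedule}

Consider the chain with four weights
\begin{equation}\label{eq:four}
N=w_3\tanh\bigl(w_2\tanh(w_1u_1+vu_2)\bigr)
\end{equation}
and the following distribution $\mathcal D$. With probability $1/2$ the example is a bulk example with $\beta=4$. With probability $2^{-i-1}$, $i=1,2,\dots$, it is the \emph{rare} example $u=(4^{-i},-1)$, $y=1$. Replacing $(u,y)$ by $(-u,-y)$ with probability $1/2$ does not change $\ell$. Thus $\mathcal D$ is equivalent to a balanced two-class problem whose label is the sign of $u_1$.

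During training the decision boundary becomes sharper and passes the rare examples one after another. Each passage produces a small but steep drop of the loss.

\begin{theorem}[Failure of the last iterate]\label{thm:last}
Run SUM on the network \eqref{eq:four} and the distribution $\mathcal D$, with any $\mu$ and $\lambda$, any batch sizes, and any non-increasing step sizes satisfying \eqref{eq:RM}. For every $\delta>0$ there is a non-empty open set $\mathcal U\subset\R^4$ with the following property. For each $x_1\in\mathcal U$ there is an event $\mathcal E$ with $\Prob(\mathcal E)\geq1-\delta$ on which
\begin{equation}\label{eq:spike}
\lim_{t\to\infty}f(x_t)=0\qquad\text{and}\qquad\limsup_{t\to\infty}\|\nabla f(x_t)\|=\infty,
\end{equation}
whereas
\begin{equation}\label{eq:avg}
\lim_{T\to\infty}\frac{\sum_{t\leq T}\eta_t\,\E\bigl[\1_{\mathcal E}\|\nabla f(x_t)\|^2\bigr]}{\sum_{t\leq T}\eta_t}=0.
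\end{equation}
For exact gradients, $\mathcal E$ is the sure event.
\end{theorem}

\begin{proof}
Let $R_1=2\cdot4^{i_0}$ with a large integer $i_0$, and define $\mathcal U$ by
\[
w_1,w_2\in(R_1,R_1+1),\qquad w_3\in\bigl(\tfrac14R_1^{1/4},\tfrac12R_1^{1/4}\bigr),\qquad v\in(\tfrac34,1).
\]
The constants $c,C$ may depend on $\mu$, $\delta$ and the step sizes, but not on $R_1$. In Steps 1--4, $o(1)$ refers to $R_1\to\infty$. Superscripts on $g_t$ and $z_t$ denote coordinates. Put
\[
R_t^2=R_1^2+\sum_{j<t}a_j\Pi_j^{-4},\qquad V_t=\sum_{j<t}a_jg_j^v.
\]
Let $T_*$ be the first time at which one of the inequalities
\begin{equation}\label{eq:boot1}
C_0^{-1}R_t\leq w_{1,t},w_{2,t}\leq C_0R_t,\qquad1\leq w_{3,t}\leq R_t^{1/4},\qquad V_t\leq\tfrac18
\end{equation}
fails. Here $C_0$ is an absolute constant, fixed in Step 4.

\emph{Step 1: deterministic estimates.} For $t<T_*$, every example has $\partial_{w_1}\ell\leq0\leq\partial_v\ell$. By \eqref{eq:z}, $w_{1,t}$ is non-decreasing, $v_t$ is non-increasing, and $5/8\leq v_1-V_t\leq v_t\leq1$. Hence
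\[
\theta_t^{(i)}=4^{-i}w_{1,t}-v_t,
\]
the value of $\theta_1$ on the $i$th rare example, is non-decreasing in $t$.

We have $cR_t^2\leq\Pi_t\leq CR_t^3$. For large $R_1$ this gives $R_{t+1}^2-R_t^2\leq1$ and $R_{t+1}^{10}-R_t^{10}\leq Ca_t$. Since the steps are non-increasing, $a_t\tau_t\leq\sum_ja_j^2\leq C$. Also $1+\tau_t\leq C(1+t-j)(1+\tau_j)$ for $j\leq t$. Therefore
\begin{equation}\label{eq:scales}
R_t^{10}\leq R_1^{10}+C\tau_t,\qquad\bar a_t\leq\frac C{1+\tau_t}.
\end{equation}

Call the $i$th rare example \emph{active} at time $t$ if $|\theta_t^{(i)}|\leq2^{-i}$. An inactive example has $|\theta_t^{(i)}|\geq cR_t^{-1/2}$. Indeed, either $4^i\leq4w_{1,t}$, or $\theta_t^{(i)}\leq-3/8$. It then has $|\theta_2|\geq c\sqrt{R_t}$, so its derivatives $\partial_{w_1}\ell$, $\partial_{w_2}\ell$ and $\partial_v\ell$ are at most $\varepsilon_t=CR_t^2e^{-c\sqrt{R_t}}$ in absolute value. Comparison with an integral shows that
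\begin{equation}\label{eq:tail}
\sum_{t<T_*}a_t\varepsilon_t\leq C\sum_{t<T_*}(R_{t+1}^2-R_t^2)R_t^{14}e^{-c\sqrt{R_t}}=o(1).
\end{equation}
An active example has $|\theta_1|\leq1/2$, and
\[
|\partial_{w_1}\ell|=4^{-i}\partial_v\ell\leq\partial_v\ell,\qquad|\partial_{w_2}\ell|=\frac{|\sinh\theta_1\cosh\theta_1|}{w_2}\,\partial_v\ell\leq\partial_v\ell.
\]
So before time $t\leq T_*$, the rare examples contribute a total variation of at most $V_t+o(1)$ to each of $z^{w_1}$ and $z^{w_2}$.

\emph{Step 2: the event $\mathcal E$.} The bulk parts of $g_t^{w_1}$ and $g_t^{w_2}$, and the whole of $g_t^{w_3}$, are at most $1$ in absolute value. Center these three quantities, multiply them by $a_t$, and sum up to $T_*$. By Doob's inequality and \eqref{eq:RM}, the three martingales so obtained are bounded by $C$ on an event $\mathcal E$ of probability at least $1-\delta$. For exact gradients they vanish. On $\mathcal E$, Step 1 and \eqref{eq:z} give, for $s\leq t\leq T_*$,
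\begin{align}
\Bigl|w_{l,t}-R_1-\sum_{j<t}a_jF_l(x_j)/w_{l,j}\Bigr|&\leq C(1+V_t),\qquad l=1,2,\label{eq:w12}\\
\Bigl|w_{3,t}-w_{3,s}+\sum_{s\leq j<t}a_j\partial_{w_3}f(x_j)\Bigr|&\leq C.\label{eq:w3}
\end{align}
Steps 3--5 take place on $\mathcal E$.

\emph{Step 3: the weight $v$ hardly moves.} Suppose that example $i$ is active at time $t<T_*$. Then $i>i_0$, since $\theta_t^{(i)}\geq1$ for $i\leq i_0$. Hence
\[
1.2R_1\leq0.6\cdot4^i\leq w_{1,t}\leq1.1\cdot4^i.
\]
Under \eqref{eq:boot1} and for large $R_1$, Lemma \ref{lem:chain}(iii) gives
\begin{equation}\label{eq:F12}
F_1\asymp F_2\asymp\Pi^{-4}\quad\text{with absolute constants.}
\end{equation}
Thus \eqref{eq:w12} yields $0.2R_1\leq C+C\tau_tR_1^{-9}$, and so $\tau_t\geq cR_1^{10}$. By \eqref{eq:scales}, $\bar a_t\leq CR_t^{-10}$. Lemmas \ref{lem:z} and \ref{lem:net}(i) now show that
\[
\|x_t-z_t\|+\|z_{t+1}-z_t\|\leq CR_t^{-8}\leq C2^{-i}.
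\]
The times at which example $i$ is active form an interval. For $s\leq t$ in this interval,
\[
\sum_{j=s}^ta_jg_j^v=z_s^v-z_{t+1}^v\leq v_s-v_t+C2^{-i}\leq\theta_t^{(i)}-\theta_s^{(i)}+C2^{-i}\leq C2^{-i}.
\]
When no example is active, $g_t^v\leq\varepsilon_t$. Summing over $i>i_0$ and using \eqref{eq:tail}, we obtain $V_t=o(1)$ uniformly in $t\leq T_*$.

\emph{Step 4: $T_*=\infty$.} By Step 3, \eqref{eq:w12}, \eqref{eq:F12} and Lemma \ref{lem:growth}, $w_{1,t}\asymp w_{2,t}\asymp R_t$ for all $t\leq T_*$, with absolute constants. This fixes $C_0$.

It remains to bound $w_3$, for which $-\partial_{w_3}f=\E[\psi(w_3\tanh\theta_2)\tanh\theta_2]$. An example with $\theta_2<1$ is either a bulk example with $u_1<2/(w_1w_2)$ or a rare example with $4^i>w_1/2$. Every rare example with $4^i\geq4w_1$ has $\theta_2\leq-1$. Hence
\begin{equation}\label{eq:mass}
cR_t^{-1/2}\leq\mathcal D(\theta_2\leq-1)\leq\mathcal D(\theta_2<1)\leq CR_t^{-1/2}.
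\end{equation}
Using $h\psi(w_3h)\leq1/w_3$ for $h\geq0$, we get
\begin{equation}\label{eq:drift}
ce^{-w_{3,t}}-CR_t^{-1/2}\leq-\partial_{w_3}f(x_t)\leq e^{-w_{3,t}/2}+\Bigl(\frac C{w_{3,t}}-c\Bigr)R_t^{-1/2}.
\end{equation}
For large $R_1$, the middle term is positive when $w_{3,t}\leq\frac14\log R_1$ and negative when $w_{3,t}\geq\frac12R_t^{1/4}$. Apply \eqref{eq:w3} from the last time $s\leq t$ with $w_{3,s}\geq\frac14\log R_1$, and then from the last time $s\leq t$ with $w_{3,s}\leq\frac12R_s^{1/4}$. This gives
\[
\tfrac14\log R_1-C\leq w_{3,t}\leq\tfrac12R_t^{1/4}+C,\qquad t\leq T_*.
\]
So for large $R_1$ none of the inequalities \eqref{eq:boot1} can fail at $T_*$, and $T_*=\infty$ on $\mathcal E$. We now fix $R_1$ and let the constants depend on it. Then \eqref{eq:scales} gives $\bar a_t\leq CR_t^{-10}$ for all $t<T_*$.

\emph{Step 5: proof of \eqref{eq:spike}.} Since $\sum_ta_t=\infty$ and $\Pi_t\leq CR_t^3$, we have $R_t\to\infty$. Fix a level $M$. At all late times with $w_{3,t}\leq M$, the left side of \eqref{eq:drift} is at least $ce^{-M}/2$. By \eqref{eq:w3}, $w_{3,t}$ exceeds $M$ at some late time and then stays above $M-C$. Thus $w_{3,t}\to\infty$, and \eqref{eq:mass} gives
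\[
f(x_t)\leq e^{-w_{3,t}/2}+CR_t^{-1/2}(1+R_t^{1/4})\to0.
\]

For large $i$, the sequence $\theta_t^{(i)}$ starts below zero and tends to infinity. Let $t=t(i)$ be the last time at which it is at most zero; then $t(i)\to\infty$. At that time,
\[
|\theta_t^{(i)}|\leq2\|x_{t+1}-x_t\|\leq CR_t^{-8}.
\]
Consequently $R_t\asymp4^i$, and example $i$ has $|\theta_1|,|\theta_2|\leq1$ and $N\leq0$. Its derivative $\partial_v\ell$ is therefore at least $cw_2w_3\geq cR_t$. No example has a negative derivative in $v$, so
\[
\partial_vf(x_{t(i)})\geq c\,2^{-i}R_{t(i)}\geq c\,2^i\to\infty.
\]

\emph{Step 6: proof of \eqref{eq:avg}.} For $t<T_*$, on or off $\mathcal E$, the points $x_1,\dots,x_t,z_t,z_{t+1}$ have norm at most $CR_t$. By \eqref{eq:scales}, the error term in \eqref{eq:descent} with $L=3$ is at most $Ca_t\bar a_tR_t^8\leq Ca_t(1+\tau_t)^{-1/5}$. Sum over $t\leq\min\{T,T_*-1\}$, take expectations and use $f\geq0$:
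\[
\sum_{t\leq T}a_t\E\bigl[\1\{t<T_*\}\|\nabla f(x_t)\|^2\bigr]\leq f(x_1)+C\sum_{t\leq T}a_t(1+\tau_t)^{-1/5}.
\]
Dividing by $\tau_{T+1}\to\infty$ proves \eqref{eq:avg}.
\end{proof}

\begin{remark}
By \eqref{eq:avg}, the minimum output converges on $\mathcal E$, and so does the output drawn with probabilities proportional to $\eta_t$. Since $\mathcal U$ is open, the last iterate fails with positive probability under any Gaussian initialization with a density. With exact gradients it also fails in expectation, which is the mode of convergence studied in \cite{Xu}.
\end{remark}

\subsection{Convergence of the random and minimum outputs}

In this subsection Assumption \ref{ass} holds with $L\geq3$, and $\eta_t=\alpha t^{-p}$ with $p_L<p<1$. The constants $c,C$ do not depend on $\alpha$. Put
\[
R_t=(1+\|x_1\|)t^{q/2},\qquad K_t=R_t^{L-1},\qquad\gamma_t=a_tK_t^2,\qquad\Lambda_t=\log(t^3/a),
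\]
and let $T_*$ be the first $t$ with $\|z_t\|>R_t$. For $t<T_*$, Lemmas \ref{lem:z} and \ref{lem:net} give $\|x_t\|\leq R_t$ and $\|g_t\|\leq CK_t$. We have $\gamma_t\asymp at^{Lq-1}$ and $q<1/(2L-1)\leq1/(L+2)$. Hence
\begin{equation}\label{eq:small}
\lim_{a\to0}\,\sup_t\gamma_t\Lambda_tR_t^4=0,\qquad t\gamma_t^2R_t^{-2}\asymp a^2t^{(2L-1)q-1}.
\end{equation}
The error in \eqref{eq:descent} is of order $\gamma_t^2$, which is not summable near $p_L$. The following lemma gains a factor $R_t^{-2}$, up to a logarithm.

\begin{lemma}\label{lem:window}
For small $a$ there are deterministic numbers $\varepsilon_s\leq1$ with $\varepsilon_s\to0$, and an event $\mathcal E$ with $\Prob(\mathcal E)\geq1-Ca$, on which
\begin{equation}\label{eq:long}
f(z_t)+\frac{\|z_t-z_s\|^2}{16(\tau_t-\tau_s)}\leq f(z_s)+\varepsilon_s\qquad\text{for all integers }s<t\leq T_*.
\end{equation}
\end{lemma}
\begin{proof}
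\emph{Step 1: the quadratic model.} Fix $s<t\leq2s$ and suppose that $s<T_*$. Put $H=\nabla^2f(z_s)$, $S=\tau_t-\tau_s$, $A=|H|+S^{-1}I$, and
\[
\begin{gathered}
\Delta_j=z_j-z_s,\qquad\zeta_j=(g_j-\nabla f(x_j))\1\{j<T_*\},\\
e_j=\nabla f(x_j)-\nabla f(z_s)-H\Delta_j.
\end{gathered}
\]
We work in an orthonormal eigenbasis of $H$. For an eigenvalue $\kappa$ and $j\geq s$, we have $a_j|\kappa|\leq C\gamma_s\leq1/2$. Define
\[
\omega_j=a_j\prod_{j<i<t}(1-a_i\kappa),\qquad\Omega=\sum_{s\leq j<t}\omega_j,\qquad P=\prod_{s\leq i<t}(1-a_i\kappa).
\]
Then $\kappa\Omega=1-P$ and $|\kappa|S/2\leq|\log P|\leq2|\kappa|S$. For $b>0$ we have $\coth b\geq\max\{1,1/b\}$ and $1/(1-e^{-b})\leq1+1/b$. For either sign of $\kappa$, it follows that
\begin{align}
\frac1\Omega-\frac\kappa2&=\frac{|\kappa|}2\coth\frac{|\log P|}2\geq\frac14\Bigl(|\kappa|+\frac1S\Bigr),\label{eq:coth}\\
\frac{\omega_j}\Omega&\leq\frac{a_s|\kappa|}{1-e^{-|\log P|}}\leq2a_s\Bigl(|\kappa|+\frac1S\Bigr).\label{eq:weights}
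\end{align}
The outer inequalities also hold for $\kappa=0$, where $\Omega=S$.

Define the vectors $\bar e$ and $\bar\zeta$ by averaging each coordinate of $e_j$ and $\zeta_j$ with the weights $\omega_j/\Omega$ of that coordinate. If $t\leq T_*$, then
\[
\Delta_{j+1}=(I-a_jH)\Delta_j-a_j\bigl(\nabla f(z_s)+e_j+\zeta_j\bigr),\qquad s\leq j<t.
\]
So in each coordinate $\nabla f(z_s)=-\Delta_t/\Omega-\bar e-\bar\zeta$. By \eqref{eq:coth} and Young's inequality,
\begin{equation}\label{eq:model}
\nabla f(z_s)^T\Delta_t+\tfrac12\Delta_t^TH\Delta_t\leq-\tfrac18\|\Delta_t\|_A^2+4\|\bar e\|_{A^{-1}}^2+4\|\bar\zeta\|_{A^{-1}}^2.
\end{equation}

\emph{Step 2: the noise.} The basis and the weights are determined by $z_s$. The $\zeta_j$ are martingale differences of norm at most $CK_s$, and \eqref{eq:weights} gives $\sum_j(\omega_j/\Omega)^2\leq2a_s(|\kappa|+1/S)$. Apply the Azuma--Hoeffding inequality in each coordinate. For a suitable constant $C_1$, the probability that $s<T_*$ and
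\[
\|\bar\zeta\|_{A^{-1}}^2>C_1\gamma_s\Lambda_s
\]
is at most $2da/s^3$. Let $\mathcal E$ be the event that this happens for no pair $s<t\leq2s$. Then $\Prob(\mathcal E)\geq1-Ca$. Put $\rho_s^2=256C_1\gamma_s\Lambda_s$.

\emph{Step 3: one window.} Let $A_0=|H|+K_s^2R_s^{-2}I$. The window starting at $s$ ends at the first $t>s$ for which one of the following holds:
\[
\text{(a) }\|\Delta_t\|_{A_0}\geq\rho_s,\qquad\text{(b) }\tau_t-\tau_s\geq R_s^2K_s^{-2},\qquad\text{(c) }t=2s.
\]
Take any $t\leq T_*$ with $t>s$ that is not later than the end of the window. Then $S\leq2R_s^2K_s^{-2}$, so $A_0\preceq2A$. Since $A_0\preceq CK_s^2I$, for $s\leq j<t$ we have
\[
\|x_j-z_j\|_{A_0}+\|z_{j+1}-z_j\|_{A_0}\leq C\gamma_s\leq\rho_s.
\]
Thus $z_t$ and $x_s,\dots,x_{t-1}$ lie in the ellipsoid $\|x-z_s\|_{A_0}\leq2\rho_s$. There $K_s\|x-z_s\|\leq2\rho_sR_s\leq1$, and Lemma \ref{lem:net}(ii) gives
\[
\bigl\|A_0^{-1/2}(\nabla^2f(x)-H)A_0^{-1/2}\bigr\|\leq\nu:=C\rho_sR_s^2.
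\]
It follows that $\|e_j\|_{A_0^{-1}}\leq2\nu\rho_s+C\gamma_s$, whence $\|\bar e\|_{A^{-1}}^2\leq2d(2\nu\rho_s+C\gamma_s)^2$. Also, $f(z_t)-f(z_s)$ differs from the left side of \eqref{eq:model} by at most $2\nu\rho_s^2$. By \eqref{eq:small}, $\nu$ and $\gamma_s/\rho_s$ tend to zero with $a$, uniformly in $s$. For small $a$ we conclude that, on $\mathcal E$,
\[
f(z_t)-f(z_s)\leq-\tfrac18\|\Delta_t\|_A^2+\rho_s^2/32.
\]
If (a) holds, then $\|\Delta_t\|_A^2\geq\rho_s^2/2$, and half of the first term absorbs the second. In all cases,
\begin{equation}\label{eq:onewindow}
f(z_t)-f(z_s)\leq-\frac{\|z_t-z_s\|^2}{16(\tau_t-\tau_s)}+\rho_s^2\,\1\{\text{(a) fails at }t\}.
\end{equation}

\emph{Step 4: summation.} Given any $s<t\leq T_*$, cover $[s,t]$ by consecutive windows and cut the last one at $t$. Consider the windows that start in $[J,2J)$, where $J$ is a power of two. At most one of them ends by (c). Each one that ends by (b) has at least $cR_J^2/\gamma_J$ steps, so there are at most $1+CJ\gamma_JR_J^{-2}$ of these. The errors in \eqref{eq:onewindow} therefore sum to at most
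\[
\varepsilon_s:=C\sum_{J=2^i>s/2}\Lambda_J\bigl(\gamma_J+J\gamma_J^2R_J^{-2}\bigr).
\]
By \eqref{eq:small} and $(2L-1)q<1$, this series converges, and its sum is at most $1$ for small $a$. Adding the inequalities \eqref{eq:onewindow} and applying the Cauchy--Schwarz inequality gives \eqref{eq:long}.
\end{proof}

\begin{theorem}[Convergence without bounded weights]\label{thm:upper}
Let Assumption \ref{ass} hold with $L\geq3$, and let $p_L<p<1$. Run SUM from any $x_1$, with any $\mu$, $\lambda$ and batch sizes, and with $\eta_t=\alpha t^{-p}$. For all sufficiently small $\alpha$ there is an event $\mathcal E$ with $\Prob(\mathcal E)\geq1-C\alpha$ such that the following hold.
\begin{itemize}
\item[(i)] On $\mathcal E$, $\|x_t\|\leq(1+\|x_1\|)t^{q/2}$ for all $t$, and $f(x_t)$ converges to a finite limit.
\item[(ii)] With $r$ as in \eqref{eq:pL},
\[
\frac1T\sum_{t=1}^T\E\bigl[\1_{\mathcal E}\|\nabla f(x_t)\|^2\bigr]=O(T^{-r}\log T).
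\]
\item[(iii)] Almost surely on $\mathcal E$, there are indices $t'=t'(t)\geq t$ such that $\|x_{t'}-x_t\|+\|\nabla f(x_{t'})\|\to0$ as $t\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\mathcal E$ from Lemma \ref{lem:window}. If $T_*<\infty$ on $\mathcal E$, then \eqref{eq:long} gives
\[
\|z_{T_*}-x_1\|^2\leq16(f(x_1)+1)\tau_{T_*}\leq CaT_*^q.
\]
For small $a$ this implies $\|z_{T_*}\|\leq R_{T_*}$, a contradiction. So $T_*=\infty$ on $\mathcal E$. Next, \eqref{eq:long} gives $\limsup_tf(z_t)\leq f(z_s)+\varepsilon_s$ for every $s$, so $f(z_t)$ converges. Since $|f(x_t)-f(z_t)|\leq C\gamma_t\to0$, part (i) follows.

Sum \eqref{eq:descent} over $t\leq\min\{T,T_*-1\}$ and take expectations:
\[
a_T\sum_{t\leq T}\E\bigl[\1\{t<T_*\}\|\nabla f(x_t)\|^2\bigr]\leq f(x_1)+C\sum_{t\leq T}t^{2Lq-2}.
\]
Dividing by $Ta_T=aT^q$ proves (ii).

For (iii), let $t''$ be the first index with $\tau_{t''}-\tau_t\geq1$. For large $t$ we have $t''\leq2t$. On $\mathcal E$, \eqref{eq:descent} gives
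\[
\min_{t\leq j<t''}\|\nabla f(x_j)\|^2\leq f(z_t)-f(z_{t''})+Ca_tK_t^4-\sum_{t\leq j<t''}a_j\nabla f(x_j)^T\zeta_j.
\]
Here $a_tK_t^4=O(t^{(2L-1)q-1})$ decays polynomially. The terms of the last sum are martingale differences bounded by $Ca_jK_j^2$, and the squares of these bounds add up to at most $Ca_tK_t^4$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, the sum tends to zero almost surely. So the minimum tends to zero. Let $t'$ attain it. Then \eqref{eq:long} and the convergence of $f(z_t)$ give $\|z_{t'}-z_t\|\to0$, and $\|x_t-z_t\|\to0$ by Lemma \ref{lem:z}.
\end{proof}

\subsection{Sharpness of the exponents}

We now replace the rare examples by examples with random labels. The sampling noise keeps $v$ at a distance of about $\sqrt{\eta_t}$ from its optimal value, in directions whose curvature $Q^2$ keeps growing.

\begin{theorem}[Lower bound]\label{thm:lower}
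Let $n\geq2$, $1/2<p<1$ and $B>2$ satisfy
\[
\vartheta:=1+\frac{2n-4}B<\frac pq.
\]
For every $\epsilon>0$ there are a chain of depth $n$, a distribution with bounded inputs and an initial point with the following property. Run SUM with any $\mu$ and $\lambda$, one example per step, and $\eta_t=\alpha t^{-p}$ with $\alpha$ sufficiently small. With probability at least $1-C\alpha$, the gradient $\nabla f(x_t)$ never vanishes, and for all large $t$,
\begin{equation}\label{eq:lower}
\|\nabla f(x_t)\|^2\geq t^{-\epsilon}\max\bigl\{t^{-2q(B-1)/B},\;t^{4(n-1)q/B-p}\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Put $\chi=p-2(n-1)q/B$, so that $\chi>p-q\vartheta>0$. It suffices to prove \eqref{eq:lower} with $4\epsilon$ in place of $\epsilon$, for $\epsilon\leq\chi/3$. Take $k>2/\epsilon$ and $\beta=(B-2)/n$. With probability $1/2$ the example is a bulk example. Otherwise it is a \emph{noisy} example: $u_1=0$, $u'$ is a uniformly chosen coordinate vector of $\R^k$, and $y$ is an independent uniform sign. Start from $v=0$ and $w_1=\dots=w_n=R_1$, and put
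\[
R_t=(R_1^B+\tau_t)^{1/B},\qquad\gamma_t=a_tR_t^{2n-2}\leq Cat^{-\chi}.
\]
Let $T_*$ be the first time at which one of the inequalities
\begin{equation}\label{eq:boot2}
C_0^{-1}R_t\leq w_{l,t}\leq C_0R_t\quad(l\leq n),\qquad Q_t^2\|v_t\|^2\leq c_0\Pi_t^{-\beta}
\end{equation}
fails. The constants $c_0\leq1$ and $C_0$ depend only on $n$ and $\beta$ and are fixed in Step 1. We take $R_1\geq4$ so large that the first condition implies $w_l\geq1$ and $e^{-cw_n}\leq\Pi^{-\beta}$, with $c$ from Lemma \ref{lem:chain}(iii).

\emph{Step 1: growth of the weights.} On a noisy example in coordinate $i$,
\begin{equation}\label{eq:noisy}
\partial_N\phi=\tfrac12\bigl(\tanh(N/2)-y\bigr),\qquad N=G(v_i).
\end{equation}
By Lemma \ref{lem:chain}(i), the noisy examples contribute between $0$ and $Q^2\|v\|^2$ to $w_l\partial_{w_l}f$. For small $c_0$, Lemma \ref{lem:chain}(iii) then gives
\begin{equation}\label{eq:force}
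-w_{l,t}\,\partial_{w_l}f(x_t)\asymp\Pi_t^{-\beta},\qquad t<T_*,
\end{equation}
with constants depending only on $n$ and $\beta$.

For $t<T_*$ we also have $|g_t^{w_l}|\leq1$. By Doob's inequality, outside an event of probability $Ca^2$, all the martingales $\sum_ja_j(g_j^{w_l}-\partial_{w_l}f(x_j))$ stopped at $T_*$ are bounded by $1$. For small $a$, $|w_{l,t}-z_t^{w_l}|\leq1$ as well. Lemma \ref{lem:growth} gives
\[
w_{l,t}^2\asymp S_t:=R_1^2+\sum_{j<t}a_j\Pi_j^{-\beta},\qquad t\leq T_*.
\]
Hence $S_{t+1}-S_t\asymp a_tS_t^{1-B/2}$, and so $S_t^{B/2}\asymp R_1^B+\tau_t$. These constants depend only on $n$ and $\beta$. This fixes $C_0$ so that the first condition in \eqref{eq:boot2} still holds at time $T_*$.

\emph{Step 2: $v_t$ stays small.} For $t<T_*$, \eqref{eq:noisy} and Lemma \ref{lem:chain}(ii) give $\partial_{v_i}f(x_t)=\kappa_{i,t}v_{i,t}$ with $a_t\kappa_{i,t}\asymp\gamma_t$. Write $Z_t=z_t^{v_i}$. Then $|Z_{t+1}-Z_t|\leq C\sqrt{a_t\gamma_t}$ for $t<T_*$, and $|Z_t-v_{i,t}|\leq C\sqrt{a_t\gamma_t}$ for $t\leq T_*$. For an integer $m\geq1$ and $t<T_*$, the binomial formula and Young's inequality give
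\[
\begin{split}
\E_tZ_{t+1}^{2m}&\leq(1-2c\gamma_t)Z_t^{2m}+C_m\gamma_t\bigl(|Z_t|^{2m-1}\sqrt{a_t}+Z_t^{2m-2}a_t+a_t^m\bigr)\\
&\leq(1-c\gamma_t)Z_t^{2m}+C_m\gamma_ta_t^m.
\end{split}
\]
Iteration from $Z_1=0$ bounds $\E[Z_t^{2m}\1\{t\leq T_*\}]$ by $C_ma^m$. Iterating again from time $\lceil t/2\rceil$ and using $\gamma_j\geq a_j$, we get
\begin{equation}\label{eq:moments}
\E\bigl[\|v_t\|^{2m}\1\{t\leq T_*\}\bigr]\leq C_m\bigl(a_t^m+a^me^{-cat^q}\bigr).
\end{equation}
The first condition in \eqref{eq:boot2} implies $Q_t^2\Pi_t^\beta\leq C(1+at^q)^\vartheta$. By Step 1 and Markov's inequality,
\[
\Prob(T_*<\infty)\leq Ca^2+C_m\sum_t(1+at^q)^{\vartheta m}\bigl(a^mt^{-pm}+a^me^{-cat^q}\bigr).
\]
Since $q\vartheta<p$, for a fixed large $m$ the sum is at most $C(a^m+a^{m-1/q})$. Thus $\mathcal E=\{T_*=\infty\}$ has probability at least $1-Ca$.

Now fix $a$ and let the constants depend on it. Then $R_t\asymp t^{q/B}$ and $\gamma_t\asymp t^{-\chi}$. On $\mathcal E$, \eqref{eq:force} gives $|\partial_{w_1}f(x_t)|\geq cR_t^{1-B}>0$, which proves the first bound in \eqref{eq:lower}. By \eqref{eq:moments} with large $m$ and the Borel--Cantelli lemma, almost surely on $\mathcal E$,
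\begin{equation}\label{eq:vupper}
\|v_t\|\leq\sqrt{a_t}\,t^{\epsilon/2}\qquad\text{for all large }t.
\end{equation}

\emph{Step 3: $v_t$ is never too small.} Let $J=\lfloor t^{\chi-2\epsilon}\rfloor$ and $s=t-J$. Let $Y_j=yu'$ for the example drawn at step $j$. The $Y_j$ are the independent increments of a lazy simple random walk on $\mathbb Z^k$. For $s\leq j<\min\{t,T_*\}$, \eqref{eq:noisy} and Lemma \ref{lem:chain}(ii) give
\[
g_j^v=-\tfrac12Q_jY_j+O(Q_j^2\|v_j\|).
\]
Each $w_l$ moves by $O(a_s)$ per step, so
\[
a_jQ_j=a_sQ_s\bigl(1+O(J/t+Ja_s)\bigr)=a_sQ_s\bigl(1+O(t^{-2\epsilon})\bigr),
\]
where $a_sQ_s\asymp\sqrt{a_t}\,t^{-\chi/2}$.

We compare $v_t$ with $X_t=v_s+\frac12a_sQ_s\sum_{s\leq j<t}Y_j$. Almost surely on $\mathcal E$, for all large $t$, the three sources of error are bounded as follows.
\begin{itemize}
\item By \eqref{eq:vupper}, $\sum_ja_jQ_j^2\|v_j\|\leq CJ\gamma_t\sqrt{a_t}\,t^{\epsilon/2}\leq C\sqrt{a_t}\,t^{-3\epsilon/2}$.
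\item The martingale sum $\sum_j(a_jQ_j-a_sQ_s)Y_j\1\{j<T_*\}$ has norm at most $Ca_sQ_s\sqrt J\,t^{-\epsilon}\leq C\sqrt{a_t}\,t^{-2\epsilon}$, by the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.
\item The differences $z^v-v$ at times $s$ and $t$ have norm at most $C\sqrt{a_t}\,t^{-\chi/2}$.
\end{itemize}
Hence $\|v_t-X_t\|\leq C_2\sqrt{a_t}\,t^{-3\epsilon/2}$ with a deterministic constant $C_2$.

On $\{s<T_*\}$, the inequality $\|X_t\|\leq(C_2+1)\sqrt{a_t}\,t^{-3\epsilon/2}$ forces $\sum_jY_j$ into a ball that is determined at time $s$ and has radius $C\sqrt J\,t^{-\epsilon/2}\geq1$. After $J$ steps, the walk is at any given lattice point with probability at most $CJ^{-k/2}$ \cite{Lawler}. So this event has probability at most $Ct^{-k\epsilon/2}$, which is summable. Almost surely on $\mathcal E$, therefore, $\|v_t\|\geq\sqrt{a_t}\,t^{-3\epsilon/2}$ for all large $t$. Finally,
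\[
\|\nabla_vf(x_t)\|^2\geq cR_t^{4(n-1)}\|v_t\|^2\geq c\,t^{4(n-1)q/B-p-3\epsilon},
\]
which proves the second bound in \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $L\geq3$. Consider SUM with one example per step and $\eta_t=\alpha t^{-p}$, with $\alpha$ small, on the networks of Assumption \ref{ass}.
\begin{itemize}
\item[(i)] If $1/2<p<p_L$, there is a problem on which $\|\nabla f(x_t)\|\to\infty$ and $\inf_t\|\nabla f(x_t)\|>0$ with probability at least $1-C\alpha$. All three outputs then fail, and $\E\|\nabla f(x_t)\|\to\infty$.
\item[(ii)] If $p_L<p<1$, the exponent $r$ in Theorem \ref{thm:upper} cannot be increased, even for the minimum output. Its largest value over $p$ is $1/(2L)$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), $1<p/q<2L-2$. By Theorem \ref{thm:lower} and Fatou's lemma, it suffices to find $n\leq L$ and $B>2$ with
\[
1+\frac{2n-4}B<\frac pq<\frac{4n-4}B.
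\]
If $p/q<2$, take $n=2$ and $B$ slightly above $2$. If $p/q\geq2$, take $n=L$ and $B$ slightly below $(4L-4)q/p$, which exceeds $2$. The left side is then less than $1+p/(2q)\leq p/q$.

In case (ii), Theorem \ref{thm:lower} applies with $n=L$ and every $B>2$. As $B\downarrow2$, the two exponents in the maximum in \eqref{eq:lower} tend to $-q$ and $(2L-1)q-1$. The larger of these is $-r$. They are equal when $q=1/(2L)$.
\end{proof}

\section{Conclusions}

On neural networks the three outputs of SUM behave differently. No non-increasing Robbins--Monro schedule guarantees that the gradient at the last iterate tends to zero, even when the loss does. For the steps $\alpha t^{-p}$ with small $\alpha$, the random and minimum outputs converge with high probability when $p_L<p<1$, and they can fail when $1/2<p<p_L$. The best worst-case order of the squared gradient over this range is $T^{-1/(2L)+o(1)}$. None of these exponents depends on the momentum parameters.

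Several cases are not settled here. Our examples use data distributions with infinite support, and finite training sets may behave better. The endpoint $p=p_L$ is open, and activations such as ReLU and ELU lie outside Assumption \ref{ass}. Finally, for a fixed finite batch size and $p>p_L$, Theorem \ref{thm:last} rules out almost sure convergence of the last iterate, but it does not rule out convergence in probability.

\begin{thebibliography}{00}

\bibitem{Robbins} H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statistics 22 (3) (1951) 400-407.

\bibitem{Polyak} B. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comp. Math. Math. Phys. 4 (5) (1964) 1-17.

\bibitem{Nesterov} Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (1983) 543-547.

\bibitem{Bertsekas} D. Bertsekas, J. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (3) (2000) 627-642.

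\bibitem{Xu} D. Xu, J. Liu, Y. Lu, J. Kong, D. Mandic, Last-iterate convergence analysis of stochastic momentum methods for neural networks, arXiv:2205.14811, 2022.

\bibitem{WangJ} J. Wang, J. Yang, W. Wu, Convergence of cyclic and almost-cyclic learning with momentum for feedforward neural networks, IEEE Trans. Neural Netw. 22 (8) (2011) 1297-1306.

\bibitem{LiuYuan} J. Liu, Y. Yuan, On almost sure convergence rates of stochastic gradient methods, arXiv:2202.04295, 2022.

\bibitem{Qiu} J. Qiu, B. Ma, A. Milzarek, Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, arXiv:2405.16954, 2024.

\bibitem{Patel} V. Patel, S. Zhang, B. Tian, Global convergence and stability of stochastic gradient descent, in: Proc. Adv. Neural Inf. Process. Syst. 2022.

\bibitem{Dereich} S. Dereich, S. Kassing, Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes, J. Mach. Learn. 3 (3) (2024).

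\bibitem{Kranz} J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures, arXiv:2505.09572, 2025.

\bibitem{ZhangJ} J. Zhang, H. Li, S. Sra, A. Jadbabaie, Neural network weights do not converge to stationary points: An invariant measure perspective, in: Proc. Int. Conf. Mach. Learn. 2022.

\bibitem{WangY} Y. Wang, Convergence of gradient descent for general neural network architectures beyond the NTK regime, arXiv:2606.23364, 2026.

\bibitem{Mu} S. Mu, D. Klabjan, Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness, arXiv:2608.11479, 2026.

\bibitem{Wu} W. B. Wu, Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds, arXiv:2609.30499, 2026.

\bibitem{Fang} C. Fang, Z. Lin, T. Zhang, Sharp analysis for nonconvex SGD escaping from saddle points, in: Proc. Conf. Learn. Theory 2019.

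\bibitem{Bach} F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010) 384-414.

\bibitem{PatelB} V. Patel, A. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, SIAM J. Math. Data Sci. 6 (2024).

\bibitem{Kong} W. Kong, A mini-batch counterexample to last-iterate convergence in definable optimization, arXiv:2608.19074, 2026.

\bibitem{Yan} Y. Yan, T. Yang, Z. Li, Q. Lin, Y. Yang, A unified analysis of stochastic momentum methods for deep learning, in: Proc. Int. Joint Conf. Artif. Intell. 2018, pp. 2955-2961.

\bibitem{Lawler} G. Lawler, V. Limic, Random Walk: A Modern Introduction, Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
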